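\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\da}{DA}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Rawlsian equity with strategic agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rawlsian equity gives the stronger claim to an object to the agent who ranks it lower. We study what it delivers in equilibrium and find opposite answers in two kinds of market. First, let many agents share a fixed number of objects with multiple seats. Utilities are independent and bounded away from indifference, tie-breaking is public, and reporting mistakes vanish slowly. Under deferred acceptance, and under every Rawlsian equitable rule if there is a spare seat, compensation disappears in every Bayes--Nash equilibrium. Apart from a vanishing share of agents, the outcome is stable for the tie-breaking orders with one fixed group moved to the front. With a common tie-breaking order, it is serial dictatorship in a cyclic shift of that order. Second, let $n$ agents with independent uniform preferences share $n$ single objects under a common tie-breaking order. In every equilibrium of deferred acceptance whose strategies ignore the names of objects, the expected average rank is below $8$ for large $n$, against about $\ln n$ under truth-telling. We also construct a Rawlsian equitable rule for single objects that is not obviously manipulable.
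\end{abstract}

\section{Introduction}

Caught by the fox, the rabbit of the folk tale pleads for any fate except being thrown into the briar patch. The fox throws him there, and the rabbit, who was born in the briar patch, goes home. The trick works because the fox responds to what the rabbit claims to dislike, and because the rabbit can name other fates that he knows he will be spared. But the tale has only one rabbit. It does not tell us what happens when everyone pleads in this way.

That question arises for the fairness notion of \citet{eey:26}. To compensate agents who fare badly, \emph{Rawlsian equity} awards a contested object to the claimant who ranks it lower, and it consults a tie-breaking order only when the ranks are equal. Its authors show that equitable allocations always exist, that deferred acceptance finds the best one for the agents, and that equity is incompatible with strategy-proofness. They leave open what form manipulation takes and whether some equitable rule resists it better than others. The case for the notion depends on the answer, since an authority can enforce equity only with respect to the rankings it receives.

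Manipulation here consists of \emph{padding}. An agent places above her target several objects that will reject her, and so reaches the target with a stronger claim. We show that her opportunities are summarized by a single number, her budget (Lemma~\ref{lem:padding}). In the original model, with one seat per object, this gives an exact description of the objects she can obtain under deferred acceptance (Proposition~\ref{prop:menu}).

Our first main result concerns markets with a fixed number of objects and many seats. Agents have independent private utilities that are bounded away from indifference, they know the tie-breaking orders, and they make mistakes with a slowly vanishing probability. We consider deferred acceptance and, provided there is a spare seat, every Rawlsian equitable rule. In every equilibrium, all but a vanishing share of agents are treated as if priorities had been fixed before their preferences were drawn (Theorem~\ref{thm:collapse}). These priorities are the tie-breaking orders, with one group of agents moved to the front of all of them. With a common tie-breaking order, the outcome is serial dictatorship in a cyclic shift of that order. The tie-breaker, meant only for equal claims, ends up deciding who is served.

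Redesigning the comparison of ranks does not help. In these markets, every priority over pairs of an agent and a rank that is common to all objects leads to some serial dictatorship (Theorem~\ref{thm:general}). The collapse also has an exact counterpart in the original model. With complete information and a common tie-breaking order, serial dictatorship is a pure equilibrium outcome of deferred acceptance at every preference profile, and in that equilibrium everyone claims to be receiving one of her two worst objects (Theorem~\ref{thm:complete}).

Our second main result points the other way. Let $n$ agents have private, independent, uniformly random preferences over $n$ single objects, with a common tie-breaking order. Truthful deferred acceptance then equalizes ranks at a poor level, about $\ln n$. Because this level is predictable, an agent should list her favorite objects near position $\ln n$. A rearranged uniform list is still uniform, so she imposes no cost on anyone by doing so, and no escalation follows. In every equilibrium whose strategies ignore the names of objects, the expected average rank is below $8$ for large $n$, and with high probability the worst rank is within a factor $2+o(1)$ of the best possible (Theorem~\ref{thm:bounded}). Common priorities that favor higher ranks, as in the Boston mechanism, leave the average at $(1+o(1))\ln n$ in such equilibria (Proposition~\ref{prop:fitness}). Here the direction of compensation matters, and its benefit for the average rank arrives through manipulation.

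Finally, \citet{eey:26} ask whether any Rawlsian equitable rule avoids obvious manipulation in the sense of \citet{tm:20}. In their model with at least three agents, we give a simple rule that does so for every tie-breaking profile (Proposition~\ref{prop:nom}).

The closest work on the incentives of Rawlsian equity is \citet{papai:26}. She extends the deferred acceptance rule to capacities and incomplete lists. She shows that obtaining an object may require listing many others above it, and that the rule is obviously manipulable for some tie-breakers. The role of padding is thus already visible in her paper. We determine how far padding reaches and what happens when everyone uses it.

Theorems~\ref{thm:collapse}--\ref{thm:complete} are in the tradition of \citet{es:06}, who identify the Nash equilibrium outcomes of the Boston mechanism with the stable matchings. \citet{jkk:21} characterize the rank-priority mechanisms with this property, \citet{ap:23} study deferred acceptance with priorities that reward high ranks, and \citet{eguchi:26} shows that such rewards are incompatible with strategy-proofness whenever they matter. When high ranks are rewarded, an agent secures an object by listing it first. Under compensation, access to one object depends on being rejected by others, which is the source of the shift in Theorem~\ref{thm:collapse}. Our use of cutoffs follows \citet{al:16} and \citet{as:18}, and the idea that a large game is nearly predictable goes back at least to \citet{kalai:04}. We assume neither a limit economy nor uniqueness of cutoffs, and our error bound is uniform over rules and equilibria.

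Theorem~\ref{thm:bounded} borrows from computer science. With uniform lists, Rawlsian deferred acceptance is the \emph{Robin Hood hashing} of \citet{clm:85}, and the equilibrium report is their organ-pipe search order in another guise. \citet{pv:16} prove that Robin Hood hashing has bounded variance in an infinite-table model with independent probes. Our Lemma~\ref{lem:robin} is a martingale counterpart of their bound for a finite, completely full table without repeated probes. The symmetry argument that yields the equilibrium is familiar from \citet{rr:99} and \citet{fn:16}. The $\ln n$ benchmark is due to \citet{wilson:72} and \citet{knuth:76} for deferred acceptance with fixed priorities, and to \citet{ortega:26} for the Boston mechanism. A bounded average rank, with a better constant than ours, can also be had by minimizing the sum of ranks globally \citep{featherstone:20,nikzad:22,ok:23}. What is new is that it emerges in equilibrium from a pairwise fairness rule whose truthful performance is logarithmic.

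\section{The model}\label{sec:model}

\subsection{Preliminaries}

There are agents $N=\{1,\ldots,n\}$, with $n\ge2$, and a set $O$ of $m\ge2$ objects. Object $o$ has $q_o\ge1$ seats, and $\sum_o q_o\ge n$. An \textbf{allocation} $\mu$ gives each agent $i$ a seat at an object $\mu(i)$ without exceeding any capacity. An object is \textbf{full} if all its seats are assigned. In the \textbf{unit market}, which is the model of \citet{eey:26}, $m=n$ and every object has one seat.

A \textbf{list} is a strict ordering of $O$. Agent $i$ has a true ordering $P_i$ and submits a list $Q_i$. We call $\rank(P_i,o)$ her \textbf{true rank} of $o$ and $\rank(Q_i,o)$ its \textbf{position}, with $1$ at the top in both cases. A \textbf{rule} maps each profile $Q$ of lists to an allocation. In the \textbf{serial dictatorship} for a given order of the agents, each agent in turn takes her truly favorite object among those with a seat left.

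A \textbf{tie-breaking profile} $\pi$ specifies an order $\pi_o$ of the agents for each object, and $\pi_o(i)\in\{1,\ldots,n\}$ is the place of $i$ in that order. We speak of a \textbf{common order} if $\pi_o(i)=i$ for all $o$ and $i$.

\subsection{Scores and cutoffs}

A \textbf{score system} $s$ gives each object $o$ a one-to-one function $s_o$ from $N\times\{1,\ldots,m\}$ to the nonnegative integers. An agent $i$ who lists $o$ in position $k$ has score $s_o(i,k)$ there. The system is \textbf{common} if $s_o$ does not depend on $o$.

\begin{definition}[Fairness and Rawlsian equity]
An allocation $\mu$ is \textbf{$s$-fair} at $Q$ if, whenever an agent $i$ lists an object $o$ above $\mu(i)$, the object $o$ is full and all its holders have higher scores at $o$ than $i$ does. It is \textbf{Rawlsian equitable} if it is $s$-fair for the scores
\begin{equation}\label{eq:score}
s_o(i,k)=kn-\pi_o(i).
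\end{equation}
A rule has either property if its outcome has it at every $Q$.
\end{definition}

Under \eqref{eq:score}, a later position always beats an earlier one, and $\pi_o$ decides between equal positions. This is the definition of \citet{eey:26}, with capacities handled as they propose.

The $s$-fair allocations are the stable matchings for the priorities that the scores induce at $Q$. One of them is found by \textbf{deferred acceptance} \citep{gs:62}: agents propose down their lists, and each object keeps its highest-scoring proposers up to its capacity. We write $\da^s$ for this rule, and $\da$ when the scores are \eqref{eq:score}. The outcome does not depend on the order in which proposals are made \citep{mw:71}. Some object never rejects anyone, because the object receiving the last proposal still had a free seat. We also use the rural hospital theorem: an object that is not full in one stable matching has the same holders in every stable matching \citep{roth:86}.

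Given an $s$-fair allocation, the \textbf{cutoff} $c_o$ is $0$ if nobody lists $o$ above her assignment, and is the lowest score among the holders of $o$ otherwise. Given any vector $c$, object $o$ \textbf{accepts} agent $i$ in position $k$ if $s_o(i,k)\ge c_o$, and \textbf{rejects} her otherwise. If $c$ has a zero coordinate, every list $\sigma$ has a first entry that accepts $i$, which we denote by $g_i^c(\sigma)$. The \textbf{menu} $M_i^c$ is the set of values of $g_i^c$. In an $s$-fair allocation with cutoffs $c$, agent $i$ receives $g_i^c(Q_i)$.

\section{Results}\label{sec:results}

\subsection{Padding}

Under Rawlsian scores, an object rejects an agent in the first few positions and accepts her in all later ones. To get it, she must fill those first positions with other objects that reject her.

\begin{lemma}[Budgets]\label{lem:padding}
Suppose that each object $o$ rejects an agent in exactly the positions $k\le\ell_o$. Sort these numbers as $\ell_{(1)}\ge\cdots\ge\ell_{(m)}$, put $\ell_{(m+1)}=0$, and define her \textbf{budget} by
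\[
B=\min_{1\le j\le m}\bigl(\ell_{(j+1)}+j-1\bigr).
\]
Then $0\le B\le m-1$, and $o$ is the first accepting entry of some list if and only if $\ell_o\le B$.
\end{lemma}

\begin{proof}
Taking $j=m$ gives $B\le m-1$. Suppose $\ell_o\le B$, and put $o$ in position $B+1$. For $j=1,\ldots,B$, put in position $B+1-j$ the object with the $j$th largest $\ell$-value among the objects other than $o$. That value is at least $\ell_{(j+1)}\ge B+1-j$, so the object rejects her. Hence $o$ is the first accepting entry.

Conversely, suppose that $\ell_o>B$ and that $o$ is the first accepting entry of a list. Then the first $B+1$ entries reject her and differ from $o$. Let $j$ attain the minimum, so that $\ell_{(j+1)}=B+1-j\ge0$. The objects in positions $B+2-j,\ldots,B+1$, together with $o$, are $j+1$ objects whose $\ell$-values exceed $\ell_{(j+1)}$. This is impossible.
\end{proof}

An agent's report also moves the cutoffs. Under deferred acceptance this effect can be accounted for exactly.

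\begin{proposition}[Obtainable objects]\label{prop:menu}
In the unit market, fix any $\pi$, an agent $d$, and the lists of the others. Let $\nu$ be the object-optimal stable matching of the market without $d$. Let $\ell_o$ be the number of positions in which $d$'s score at $o$ would be below that of its holder under $\nu$, with $\ell_o=0$ if there is no holder. Then $d$ can obtain $o$ under $\da$ if and only if $\ell_o\le B$, where $B$ is the budget of Lemma~\ref{lem:padding}. In particular, if $L$ is the latest position assigned under $\nu$, she can obtain every object not held in position $L-1$ or $L$.
\end{proposition}

\begin{proof}
For fixed priorities, deferred acceptance gives $d$ the first object on her list that is unassigned under $\nu$ or ranks her above its holder under $\nu$ \citep[Theorem~3.2]{ght:26}. Her list does not affect the scores of the others, so $\nu$ does not depend on it, and Lemma~\ref{lem:padding} applies.

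Now take an agent assigned in position $L$ under $\nu$. For $k\le L$, her $k$th entry is held in position $k$ or later, so its $\ell$-value is at least $k-1$. Hence $\ell_{(j+1)}\ge L-j-1$ for every $j$, and $B\ge L-2$. An object held in position at most $L-2$ has $\ell_o\le L-2$, and the unassigned object has $\ell_o=0$.
\end{proof}

Winning ties can be a handicap, because it makes rejection harder to arrange. Take three agents and a common order, and suppose that the two agents other than $d$ submit $a\succ b\succ c$. If $d=2$, then $(\ell_a,\ell_b,\ell_c)=(1,1,0)$ and $B=1$, so she can obtain any object. If $d=1$, then $(\ell_a,\ell_b,\ell_c)=(0,1,0)$ and $B=0$, so she cannot obtain $b$.

\subsection{Few objects and many seats}

We now fix $m$ and a number $\gamma>0$, and let $n$ be large.

\begin{definition}[The reporting game]
Each agent $i$ privately draws a utility vector $u_i\in[0,1]^O$ with $|u_i(o)-u_i(o')|\ge\gamma$ for all $o\ne o'$. The draws are independent, from commonly known distributions with finite support that may differ across agents. Knowing $u_i$, the rule, and the score system, she chooses a list, possibly at random. With probability $\varepsilon\in(0,1)$, independently of everything else, she makes a \textbf{mistake} and a uniformly random list is submitted instead. An \textbf{equilibrium} is a Bayes--Nash equilibrium of this game.
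\end{definition}

The game is finite, so equilibria exist. Degenerate distributions are allowed and give complete information about utilities. Our bounds are stated in terms of
\[
\delta=\varepsilon+\frac{(\ln n)^{3/2}}{\varepsilon^{2}\sqrt n},
\]
which tends to zero when mistakes vanish slowly. For example, $\varepsilon=n^{-1/6}\sqrt{\ln n}$ gives $\delta=2\varepsilon$. Throughout, $C$ denotes a constant that depends only on $m$ and $\gamma$ and may change from line to line.

For $S\subseteq N$, let $\pi^S$ be obtained from $\pi$ by moving the members of $S$ to the front of every order, keeping the order within $S$ and within its complement. Given fixed priority orders and a set $X$ of agents, an allocation is \textbf{stable outside $X$} if the following holds: whenever an agent $i\notin X$ truly prefers $o$ to her assignment, $o$ is full and all its holders outside $X$ have priority over $i$ at $o$.

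\begin{theorem}[Collapse to the tie-breaker]\label{thm:collapse}
Take any tie-breaking profile $\pi$ and any Rawlsian equitable rule, and suppose that $\sum_oq_o>n$ or that the rule is $\da$. For every equilibrium of the reporting game, there is a nonrandom set $S\subseteq N$ with the following properties.
\begin{enumerate}
\item[(i)] The outcome is stable for $\pi^S$ outside a random set $X$ with $\E|X|\le C\delta n$.
\item[(ii)] If $\pi$ is a common order, then $\pi^S$ is a cyclic shift $r,r+1,\ldots,n,1,\ldots,r-1$ of it. The expected number of agents whose assignment differs from serial dictatorship in this order is at most $C\delta n$.
\end{enumerate}
\end{theorem}

The set $S$ is fixed before utilities are drawn. An agent who turns out to be far down her true ranking therefore gains no priority from that fact, which is exactly what Rawlsian equity was meant to give her.

The loss can be large. Let there be three objects $a,b,z$ with $\lfloor n/4\rfloor$, $\lfloor n/3\rfloor$, and $n$ seats, and a common order. Each agent independently has the ordering $a\succ b\succ z$ or $b\succ z\succ a$, with equal probability. Under truthful reports, an equitable allocation never gives $a$ to an agent of the second type. It gives $z$ to an agent of the first type only if agents of her type fill both $a$ and $b$, which requires about $7n/12$ of them. So, with probability tending to one, nobody receives her last choice.

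Under serial dictatorship in any fixed order, by contrast, $a$ runs out after about $n/2$ agents and $b$ after about $7n/12$. Half of the remaining agents receive their last choice. By Theorem~\ref{thm:collapse}, when $\delta\to0$, every equilibrium of every equitable rule gives the last choice to an expected share $5/24+o(1)$ of the population.

One might hope to escape by comparing ranks in some other way. The next result rules this out for all common score systems, whether they reward high ranks, low ranks, or neither.

\begin{theorem}[Other comparisons of ranks]\label{thm:general}
Take any common score system $s$ and any $s$-fair rule, and suppose that $\sum_oq_o>n$ or that the rule is $\da^s$. For every equilibrium of the reporting game, there is a nonrandom order of the agents such that the expected number of agents whose assignment differs from serial dictatorship in that order is at most $C\delta n$.
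\end{theorem}

Both theorems are proved in the Appendix. The main difficulty is that one report can set off a long chain of rejections, or lead the rule to select a different fair allocation, so we cannot assume that agents take cutoffs as given. Mistakes control this. If the cutoffs moved much, they would push several mistaken agents into or out of an object that rejects nobody, whereas one agent's presence can change the enrollment of such an object by at most one. A concentration argument then shows that almost every agent faces a menu that she can predict. Finally, under Rawlsian scores the budgets of any two agents differ by at most one, and $S$ consists of the agents with the larger budget.

\subsection{Complete information}

In the unit market, serial dictatorship arises exactly, at every market size and without mistakes.

\begin{theorem}[Everyone claims to be badly off]\label{thm:complete}
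Consider the unit market with a common order. For every true profile $P$, the game induced by $\da$ has a pure Nash equilibrium whose outcome is serial dictatorship in the order $1,\ldots,n$. In this equilibrium, every agent receives the last or the second-to-last entry of her list.
\end{theorem}

\begin{proof}
Let $o_i$ be the object of agent $i$ under serial dictatorship, and let $r=n-1$. Agent $i\le r$ submits
\[
o_{i+1}\succ\cdots\succ o_r\succ o_1\succ\cdots\succ o_i\succ o_n,
\]
and agent $n$ submits the same list as agent $r$. Call an agent \emph{loyal} if she submits the prescribed list. The only loyal agents who share their $r$th entry are $r$ and $n$.

For $2\le i\le r$, the object $o_{i-1}$ is listed in position $r$ by agent $i-1$, and in position $r-1$ by agent $i$ and, if $i=r$, by agent $n$. All other loyal agents list it earlier. Rawlsian equity therefore implies the following.
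\begin{itemize}
\item[$(\ast)$] If a loyal agent $i\in\{2,\ldots,r\}$ holds $o_i$, and the holder of $o_{i-1}$ is loyal, then that holder is agent $i-1$.
\end{itemize}

Suppose that everyone is loyal. The holder of $o_n$ lists it last. Her $r$th entry must therefore be held by an agent who also lists it in position $r$ and who precedes her in the common order. Thus $n$ holds $o_n$ and $r$ holds $o_r$. By $(\ast)$, every agent $i$ holds $o_i$.

Every object that an agent $d$ truly prefers to $o_d$ is of the form $o_j$ with $j<d$. Suppose that she obtains such an object by deviating. Then $o_n$ is held by a loyal agent $g$, who has been rejected by every other object. Some object never rejects anyone, so that object is $o_n$, and $d$ lists $o_j$ before $o_n$. Hence every object other than $o_n$ is held in position $r$ or earlier. As before, the $r$th entry of $g$ is held in position $r$ by an agent $h<g$.

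If $h=d$, that entry is $o_j$. The only loyal agent who lists $o_j$ in position $r$ is $j$, because $j=r$ would force $d=n$. Thus $g=j<d=h$, a contradiction. If $h\ne d$, then $h=r$, $g=n$, and $d<r$. The objects $o_{r-1},\ldots,o_d$ differ from $o_j$, so their holders are loyal. Applying $(\ast)$ for $i=r,r-1,\ldots,d+1$ shows that $d$ holds $o_d$, again a contradiction.
\end{proof}

There can be other equilibria, so Theorem~\ref{thm:collapse} has no exact analog in the unit market. Suppose that three agents all have the true ordering $a\succ b\succ c$, that agent $1$ reports it, and that agents $2$ and $3$ report $b\succ a\succ c$. Then agent $2$ receives $a$, agent $1$ receives $b$, and agent $3$ receives $c$. By Proposition~\ref{prop:menu}, nobody can do better, although $2,1,3$ is not a cyclic shift of the common order.

\subsection{Many objects and private preferences}

The \textbf{uniform market} is the unit market in which true orderings are private, independent, and uniformly distributed. There are no mistakes, and each agent's utility is a strictly decreasing function of the true rank of her assignment.

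A strategy is \textbf{neutral} if it ignores the names of the objects. That is, the agent chooses a permutation $\tau$ of $\{1,\ldots,n\}$, possibly at random but independently of her ordering, and lists her $\tau(k)$th choice in position $k$. Truth-telling is neutral. A \textbf{neutral equilibrium} is a Bayes--Nash equilibrium in neutral strategies; deviations are unrestricted.

\begin{lemma}[Sorting]\label{lem:sorting}
Consider $\da^s$ in the uniform market, where $s$ is a common score system. Let $p_i(k)$ be the probability that agent $i$ receives her $k$th choice when everyone is truthful. A neutral equilibrium exists. In every neutral equilibrium, the probability that $i$ receives her $k$th choice is the $k$th largest of $p_i(1),\ldots,p_i(n)$.
\end{lemma}

\begin{proof}
If the others use neutral strategies, their lists are independent and uniform, just as under truth-telling. The rule commutes with renaming the objects. Hence, whatever list $i$ submits, she receives its $k$th entry with probability $p_i(k)$. Her best responses are exactly the lists that place better objects in more probable positions. One of them is obtained from a fixed permutation $\tau$, and all of them give the stated distribution.
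\end{proof}

The equilibrium is thus good for an agent when her assigned position is concentrated, wherever on the list that may be. Concentration is what compensation produces. Let $H_n=\sum_{u=1}^n1/u$.

\begin{theorem}[Bounded ranks in equilibrium]\label{thm:bounded}
Consider $\da$ in the uniform market with a common order. A neutral equilibrium exists, and every neutral equilibrium has the following properties.
\begin{enumerate}
\item[(i)] For every agent and every $k$, the probability of receiving one of her top $k$ choices is at least as high as when everyone is truthful.
\item[(ii)] The expected average true rank is less than $8$ for all sufficiently large $n$. When everyone is truthful, it is $H_n-o(1)$.
\item[(iii)] Fix $\theta\in(0,1)$. With probability tending to one, every agent's true rank is at most $(2+\theta)\ln n$, while every allocation gives some agent a true rank above $(1-\theta)\ln n$.
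\end{enumerate}
\end{theorem}

If the common order is drawn by lottery and announced, the bound in (ii) applies to each agent before the draw. Also, an agent who remains truthful has the same rank distribution whichever neutral strategies the others use, so the gains of sophisticated agents do not come at her expense.

The conclusion depends on the direction in which ranks are compared. Call a common score system \textbf{eager} if $s(i,k)$ is decreasing in $k$ for every $i$. Examples are the Boston mechanism with a common order, where $s(i,k)=(m+1-k)n-i$, and serial dictatorship, where $s(i,k)=(n-i)m+m-k$.

\begin{proposition}[Rewarding high ranks]\label{prop:fitness}
For any sequence of eager score systems, the expected average true rank in every neutral equilibrium of $\da^s$ in the uniform market is $(1+o(1))\ln n$.
\end{proposition}

The Appendix contains the proofs of these two results.

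\subsection{Obvious manipulability}

A rule is \textbf{not obviously manipulable} if no misreport improves on truth-telling in the best case or in the worst case, where the cases range over the lists of the other agents \citep{tm:20}.

In the unit market, define the \textbf{equal-position rule} as follows. If there is a position in which the $n$ agents list $n$ different objects, take the first such position and give each agent her entry there. Otherwise, apply $\da$.

\begin{proposition}[No obvious manipulation]\label{prop:nom}
In the unit market with $n\ge3$, the equal-position rule is Rawlsian equitable and not obviously manipulable for every tie-breaking profile.
\end{proposition}

\begin{proof}
If everyone receives her $k$th entry, an agent lists any object she envies before position $k$, while its holder lists it in position $k$. The rule is therefore equitable.

Fix an agent, a list $\sigma$ for her, and a position $k$. Index the other agents by the numbers $j\ne k$, and let the agent with index $j$ submit $\sigma$ with entries $j$ and $k$ exchanged. In position $k$, all agents list different objects. In any other position, $n-1\ge2$ agents list the same object. So our agent receives the $k$th entry of $\sigma$. Every list can therefore lead to every object, and all lists have the same best case and the same worst case.
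\end{proof}

This answers the question of \citet{eey:26}, but it offers little comfort. In the uniform market, the equal-position rule differs from $\da$ with probability at most $n\cdot n!/n^n$, which is exponentially small.

\section{Conclusion}

The effect of Rawlsian equity on strategic agents depends on the market. With few objects, many seats, and public tie-breaking, under the assumptions of Theorem~\ref{thm:collapse}, padding cancels compensation and leaves the tie-breaker in charge. In the uniform market, neutral equilibria bring the expected average rank down from logarithmic to bounded and keep the worst rank logarithmic. Manipulability defeats the purpose of the rule in the first setting and improves its performance in the second.

Several questions remain. We have not determined which sets $S$ can occur in Theorem~\ref{thm:collapse}, and that theorem does not cover a tie-breaking lottery drawn after lists are submitted. Theorem~\ref{thm:bounded} concerns neutral equilibria under uniform preferences, and its constant is not optimized. It would be valuable to know whether equilibrium ranks stay bounded when some objects are moderately more popular than others.

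\clearpage
\appendix

\section*{Appendix: Omitted proofs}

\subsection*{Proof of Theorems~\ref{thm:collapse} and~\ref{thm:general}}

Fix any score system $s$, an $s$-fair rule, and an equilibrium of the reporting game. Assume that $\sum_oq_o>n$ or that the rule is $\da^s$. Let $c(Q)$ be the cutoff vector of the outcome at $Q$. In either case it has a zero coordinate. It therefore belongs to the set $\mathcal C$ of vectors $c$ that have a zero coordinate and in which each $c_o$ is zero or a value of $s_o$. Note that $|\mathcal C|\le(nm+1)^m$.

In equilibrium, the submitted lists $Q_1,\ldots,Q_n$ are independent, and each equals any given list with probability at least $\varepsilon/m!$.

We measure the distance between cutoff vectors by the number of agents for whom they differ in effect:
\[
\dist(c,c')=\bigl|\{i\in N: g_i^c\ne g_i^{c'}\}\bigr|.
\]
This satisfies the triangle inequality. A \textbf{prefix} is a nonempty sequence $\rho=(x_1,\ldots,x_k)$ of distinct objects. The number $K$ of prefixes depends only on $m$. Let $R_\rho(c)$ be the set of agents whom $x_j$ rejects in position $j$ for every $j\le k$. The function $g_i^c$ is determined by the prefixes $\rho$ for which $i\in R_\rho(c)$. Hence
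\begin{equation}\label{eq:dist}
\dist(c,c')\le\sum_\rho\bigl|R_\rho(c)\,\triangle\,R_\rho(c')\bigr|,
\end{equation}
where $\triangle$ denotes symmetric difference.

Let $v$ be a positive even integer. Call $Q_{-d}$ \textbf{rich} if, for all $c,c'\in\mathcal C$ and all prefixes $\rho$ with $|R_\rho(c)\triangle R_\rho(c')|>v$, every list is submitted by at least two members of this symmetric difference other than $d$. Such a set contains two disjoint groups of $v/2$ agents other than $d$, and it suffices that each group submit each list. Thus
\[
\Prob(Q_{-d}\text{ is not rich})\le 2K\,m!\,|\mathcal C|^2\exp\Bigl(-\frac{\varepsilon v}{2\,m!}\Bigr).
\]
We choose $v\le C\varepsilon^{-1}\ln n$ so that this is at most $1/(4n^2)$, and we put $w=2Kv$.

\begin{lemma}[One report matters little]\label{lem:rigid}
If $Q_{-d}$ is rich, then $\dist\bigl(c(Q_d,Q_{-d}),c(Q'_d,Q_{-d})\bigr)\le w$ for all lists $Q_d$ and $Q'_d$.
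\end{lemma}

\begin{proof}
Let $\nu$ be the outcome of $\da^s$ at $Q_{-d}$ in the market without $d$, and let $c^\nu\in\mathcal C$ be its cutoff vector. It suffices to prove that $\dist(c(Q),c^\nu)\le Kv$ for every $Q=(Q_d,Q_{-d})$. Let $\mu$ be the outcome of the rule at $Q$.

We first find an object $z$ that rejects nobody when deferred acceptance is run at $Q$, that has the same holders under $\mu$ and $\da^s(Q)$, and that satisfies $c_z(Q)=0$. If the rule is $\da^s$, take any object that rejects nobody. Otherwise there is a spare seat, and we take an object that is not full under $\mu$. By the rural hospital theorem it has the same holders under $\da^s(Q)$. It is therefore not full there and has rejected nobody.

Run deferred acceptance at $Q$ by first letting the agents other than $d$ propose, which produces $\nu$, and then admitting $d$. Since $z$ rejects nobody, $c^\nu_z=0$. The admission of $d$ starts a single chain of proposals, and a proposal to $z$ ends that chain. So the holders of $z$ under $\mu$ and under $\nu$ differ in at most one agent.

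Now fix a prefix $\rho$. If it contains $z$, then $R_\rho(c(Q))$ and $R_\rho(c^\nu)$ are both empty. Otherwise, let $\sigma$ be a list that begins with $\rho$ and continues with $z$. An agent other than $d$ who submits $\sigma$ holds $z$ under $\mu$ if and only if she is in $R_\rho(c(Q))$. She holds $z$ under $\nu$ if and only if she is in $R_\rho(c^\nu)$. Hence at most one such agent lies in the symmetric difference of these sets. By richness, the symmetric difference has at most $v$ members. The claim follows from \eqref{eq:dist}.
\end{proof}

\begin{lemma}[Cutoffs are predictable]\label{lem:predict}
There is a nonrandom $c\in\mathcal C$ such that
\[
\E\dist(c(Q),c)\le t:=w\sqrt{8n\ln(4|\mathcal C|)}.
\]
\end{lemma}

\begin{proof}
For $a\in\mathcal C$, let $f_a(Q)=\dist(c(Q),a)\in[0,n]$. Write $f_a-\E f_a=\sum_d\Delta_{a,d}$, where
\[
\Delta_{a,d}=\E[f_a\mid Q_1,\ldots,Q_d]-\E[f_a\mid Q_1,\ldots,Q_{d-1}].
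\]
Let $b_d=\Prob(Q_{-d}\text{ is not rich}\mid Q_1,\ldots,Q_{d-1})$. If $Q'_d$ is an independent copy of $Q_d$, then
\[
\Delta_{a,d}=\E\bigl[f_a(Q)-f_a(Q'_d,Q_{-d})\mid Q_1,\ldots,Q_d\bigr].
\]
Richness of $Q_{-d}$ does not depend on $Q_d$, so Lemma~\ref{lem:rigid} gives $|\Delta_{a,d}|\le w+nb_d$.

The variables $\Delta_{a,d}\mathbf 1\{b_d\le1/n\}$ are martingale differences, since $b_d$ is determined by $Q_1,\ldots,Q_{d-1}$. They are bounded by $2w$ in absolute value. By the Azuma--Hoeffding inequality, their sum over $d$ is below $-t$ with probability at most $\exp(-t^2/(8w^2n))=1/(4|\mathcal C|)$. By Markov's inequality, $\Prob(b_d>1/n)\le1/(4n)$ for each $d$.

Hence, with probability at least $1/2$, we have $f_a(Q)\ge\E f_a-t$ for all $a\in\mathcal C$ at once. Choose a profile $Q^\circ$ with this property and let $c=c(Q^\circ)$. Then $0=f_c(Q^\circ)\ge\E f_c-t$.
\end{proof}

\begin{lemma}[Fixed menus]\label{lem:fixed}
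Let $c$ be as in Lemma~\ref{lem:predict}. There is a random set $X$ with $\E|X|\le C\delta n$ such that, for every $i\notin X$, agent $i$ receives her favorite object in $M_i^c$, and every object outside $M_i^c$ is full.
\end{lemma}

\begin{proof}
Let $F_i$ be the event that $g_i^{c(Q)}\ne g_i^c$, so that $\sum_i\Prob(F_i)\le t$. Put $\eta_i=m!\,\Prob(F_i)/\varepsilon$. For every list $\sigma$, we have $\Prob(F_i\mid Q_i=\sigma)\le\eta_i$. The lists of the others are independent of $i$'s utility and of her list. So, whatever her utility, submitting $\sigma$ gives her $g_i^c(\sigma)$ with probability at least $1-\eta_i$. Her expected utility from $\sigma$ is then within $\eta_i$ of $u_i(g_i^c(\sigma))$. If $\eta_i<\gamma/2$, every best response $\sigma$ must make $g_i^c(\sigma)$ her favorite object in $M_i^c$.

Let $X$ consist of the agents who make a mistake, those for whom $F_i$ occurs, and those with $\eta_i\ge\gamma/2$. Since $t\le C\varepsilon^{-1}\sqrt n\,(\ln n)^{3/2}$,
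\[
\E|X|\le\varepsilon n+t+\frac{2\,m!\,t}{\varepsilon\gamma}\le C\delta n.
\]
An agent $i\notin X$ receives $g_i^{c(Q)}(Q_i)=g_i^c(Q_i)$, which is her favorite object in $M_i^c$. An object that is not full has cutoff zero in $c(Q)$. It therefore belongs to $M_i^{c(Q)}$, which equals $M_i^c$.
\end{proof}

\begin{lemma}[Approximate dictatorship]\label{lem:sd}
Suppose that all objects have the same priority order and that $\mu$ is stable outside $X$. Then $\mu$ differs from serial dictatorship in that order for at most $(2m+1)|X|$ agents.
\end{lemma}

\begin{proof}
We first show that deleting one agent from a serial dictatorship changes the assignments of at most $m$ others. After her turn, the run without her has one extra seat, at some object $a$. A later agent chooses differently in the two runs only if $a$ is exhausted in the original run and she takes the extra seat. The extra seat then moves to the object she takes in the original run, and $a$ is exhausted in both runs from then on. This can happen at most once for each object.

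Now let the members of $X$ choose first, each ranking her $\mu$-assignment on top, and let the others follow in priority order with their true preferences. By induction, this serial dictatorship produces $\mu$: when the turn of an agent $i\notin X$ comes, $\mu(i)$ has a seat left and every object she prefers is exhausted. Deleting $X$ from this serial dictatorship and from the one in the statement gives the same procedure. So the two outcomes differ for at most $2m|X|$ agents outside $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Take $c$ and $X$ from Lemma~\ref{lem:fixed}. Let $\ell_o(i)$ be the number of positions in which $o$ rejects $i$ at the cutoffs $c$, and let $B_i$ be the resulting budget. By \eqref{eq:score}, any agent's score in position $k+1$ exceeds any agent's score in position $k$. Thus $|\ell_o(i)-\ell_o(j)|\le1$ for all $o$, $i$, and $j$. The same bound then holds for the sorted values, and so $|B_i-B_j|\le1$.

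Let $S$ be the set of agents with the largest budget. Then $\pi^S_o$ orders the agents by decreasing value of $s_o(i,B_i+1)$. By Lemma~\ref{lem:padding},
\[
M_i^c=\{o\in O: s_o(i,B_i+1)\ge c_o\}.
\]
Suppose that $i\notin X$ truly prefers $o$ to her assignment. Then $o\notin M_i^c$, so $o$ is full. Any holder $j\notin X$ of $o$ has $o\in M_j^c$, and hence $s_o(j,B_j+1)\ge c_o>s_o(i,B_i+1)$. Thus $j$ precedes $i$ in $\pi_o^S$, which proves (i).

With a common order, every $\ell_o(i)$ is nondecreasing in $i$, and therefore so is $B_i$. Hence $S=\{r,\ldots,n\}$ for some $r$. Part (ii) now follows from Lemma~\ref{lem:sd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $c$ and $X$ from Lemma~\ref{lem:fixed}. We claim that if $o\in M_i^c$ and $c_{o'}\le c_o$, then $o'\in M_i^c$. Take a list whose first accepting entry is $o$, and exchange $o$ with $o'$. Since scores are common, $o'$ accepts $i$ in the old position of $o$. If $o'$ came earlier on the original list, it rejected her there, and so $o$ rejects her there too. This proves the claim.

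It follows that the menus $M_1^c,\ldots,M_n^c$ are nested. Order the agents by decreasing size of their menus, breaking ties in a fixed way. If $i\notin X$ truly prefers $o$ to her assignment, then $o$ is full and lies outside her menu. Every holder of $o$ outside $X$ has $o$ in her menu, so she has a larger menu and precedes $i$. The outcome is thus stable outside $X$ for this order, and Lemma~\ref{lem:sd} applies.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:bounded}}

Let the lists be independent and uniform, and let $J_i$ be the position of $i$'s assignment, so that $p_i$ is the distribution of $J_i$. For $0\le k\le n$, put
\[
D_k=\frac1n\sum_{i\in N}\max\{J_i-k,0\}.
\]
Then $nD_k$ is the number of proposals made in positions after $k$, and $D_0$ is the average position.

Run deferred acceptance one proposal at a time, revealing each entry of a list only when it is needed. Given the past, a proposal in position $j$ goes to a uniformly random object among the $n-j+1$ that the proposer has not tried. The algorithm ends when every object has received a proposal.

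We begin with the coupon-collector estimates of \citet{wilson:72} and \citet{knuth:76}, which hold for any score system. \textbf{Stage $u$} consists of the proposals made while exactly $u$ objects have received none. A proposal in position $j$ during stage $u$ ends the stage with probability $u/(n-j+1)\ge u/n$. So $nD_0$ is stochastically dominated by a sum of independent geometric variables $G_1,\ldots,G_n$, where $G_u$ has success probability $u/n$. For $0<\alpha<1$,
\[
\E e^{\alpha G_u/n}=\frac{u/n}{e^{-\alpha/n}-1+u/n}\le\frac{u}{u-\alpha}.
\]
Consequently,
\begin{equation}\label{eq:coupon}
\E D_0\le H_n,\qquad \E e^{\alpha D_0}\le A_n(\alpha):=\prod_{u=1}^n\frac{u}{u-\alpha}=(1+o(1))\,\Gamma(1-\alpha)\,n^\alpha.
\end{equation}

For a lower bound, note that exactly one proposal ends each stage. The sum of $1/(n-j+1)$ over the proposals of stage $u$, where $j$ is the position of the proposal, therefore has expectation $1/u$. The same sum over all proposals never exceeds $nH_n$. Given $u_0\ge1$ and $k<n$, let $F$ be the event that some proposal in a stage $u\ge u_0$ is made in a position after $k$. Then
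\begin{equation}\label{eq:lower}
\sum_{u=u_0}^n\frac1u\le\frac{n}{n-k}\,\E D_0+nH_n\,\Prob(F).
\end{equation}

The next lemma is the only step that uses compensation.

\begin{lemma}[Late proposals are rare]\label{lem:robin}
Under Rawlsian scores, for $0<\alpha<1$ and $0\le k\le n$,
\[
\E e^{\alpha D_k}\le1+A_n(\alpha)\exp\Bigl(-\alpha k+\frac{\alpha k^2}{2n}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $k\le n-1$, and call a proposal \emph{late} if its position is after $k$. During the algorithm, let $Y$ be the number of late proposals so far, and let $Z$ be the number of objects that have received one. Put
\[
V=\max\Bigl\{0,\,1-\frac{Z}{n-k}\Bigr\}.
\]

Suppose that the next proposal is late and that $V>0$. The proposer chooses uniformly among at most $n-k$ untried objects. Of the $n-Z$ objects without a late proposal, she has tried at most $k$. So $Z$ increases with probability at least $(n-Z-k)/(n-k)=V$, and an increase lowers $V$ by $1/(n-k)$. The expected new value of $V$ is thus at most $V(1-1/(n-k))\le Ve^{-1/n}$.

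A proposal that is not late changes neither $V$ nor $Y$, and $V$ stays at zero once it is there. Hence $Ve^{Y/n}$ is a supermartingale. It starts at $1$, and the algorithm takes at most $n^2$ steps. From now on, let $V$ and $Z$ denote the final values. The final value of $Y$ is $nD_k$, so
\begin{equation}\label{eq:martingale}
\E\bigl[Ve^{\alpha D_k}\bigr]\le\E\bigl[Ve^{D_k}\bigr]\le1.
\end{equation}

Under Rawlsian scores, a late proposal beats every proposal that is not late. The objects that receive a late proposal are therefore exactly those finally held in a position after $k$. Thus $Z=|\{i:J_i>k\}|=n(D_k-D_{k+1})$, and
\[
D_k-D_{k+1}\ge(1-k/n)(1-V).
\]
Put $\beta_k=e^{-\alpha(1-k/n)}$. Since $0\le V\le1$, convexity gives $\beta_k^{1-V}\le\beta_k+(1-\beta_k)V$. Together with \eqref{eq:martingale}, this yields
\[
\E e^{\alpha D_{k+1}}\le\E\bigl[e^{\alpha D_k}\beta_k^{1-V}\bigr]\le\beta_k\,\E e^{\alpha D_k}+1-\beta_k.
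\]
So $\E e^{\alpha D_{k+1}}-1\le\beta_k(\E e^{\alpha D_k}-1)$. Iterating from $k=0$ and using \eqref{eq:coupon} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Existence and part (i) follow from Lemma~\ref{lem:sorting}, because the $k$ largest values of $p_i$ sum to at least $p_i(1)+\cdots+p_i(k)$.

Since $\alpha D_k\le e^{\alpha D_k}-1$, Lemma~\ref{lem:robin} shows that, for fixed $\alpha$ and $k=O(\ln n)$,
\begin{equation}\label{eq:tail}
\sum_{i\in N}\Prob(J_i>k)\le n\,\E D_k=O\bigl(n^{1+\alpha}e^{-\alpha k}\bigr).
\end{equation}
Take $\alpha=1/2$ and $k=\lceil10\ln n\rceil$, and apply \eqref{eq:lower} with $u_0=1$. Then $\Prob(F)=O(n^{-7/2})$, so $\E D_0\ge(1-k/n)(H_n-o(1))$. With \eqref{eq:coupon}, this gives $\E D_0=H_n-o(1)$, which is the truthful average in (ii). In particular, $\E D_0\ge\ln n+0.57$ for large $n$.

For the equilibrium average, choose an integer $k=\ln n+1.15+x$ with $|x|\le1/2$. Because $\Gamma(1/2)<e^{0.575}$, Lemma~\ref{lem:robin} gives $\E e^{D_k/2}\le1+e^{-x/2}$ for large $n$. By Jensen's inequality, $\E D_k\le2\ln(1+e^{-x/2})$. Therefore
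\begin{align*}
\frac1n\sum_{i\in N}\E|J_i-k|&=2\,\E D_k-\E D_0+k\\
&\le4\ln(1+e^{-x/2})+x+0.58\\
&=4\ln\bigl(2\cosh(x/4)\bigr)+0.58<3.4.
\end{align*}
An agent can list her first choice in position $k$, her next choices in positions $k+1$, $k-1$, $k+2$, $k-2$, and so on, skipping positions that do not exist. The object in position $j$ then has true rank at most $2|j-k|+1$. By Lemma~\ref{lem:sorting}, her equilibrium arrangement has an expected true rank no larger than this one. So the expected average true rank in equilibrium is below $2\cdot3.4+1<8$, which completes (ii).

For (iii), take $k=\lfloor(2+\theta)\ln n\rfloor$ and $1/(1+\theta)<\alpha<1$. By (i) and \eqref{eq:tail}, the probability that some agent's true rank exceeds $k$ in equilibrium is $O(n^{1-\alpha(1+\theta)})$, which tends to zero.

Finally, take $k=\lfloor(1-\theta)\ln n\rfloor$, and let $W$ be the number of objects that are in nobody's true top $k$. Then $\E W=n(1-k/n)^n\to\infty$. Two given objects are both counted with probability
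\[
\Bigl(\frac{(n-k)(n-k-1)}{n(n-1)}\Bigr)^n\le(1-k/n)^{2n},
\]
so the variance of $W$ is at most $\E W$. By Chebyshev's inequality, $W>0$ with probability tending to one. Every allocation must assign such an object to someone.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:fitness}}

\begin{proof}
Run deferred acceptance by always letting the unassigned agent with the highest next score propose. Since $s$ is common and eager, induction shows that the scores of successive proposals decrease and that nobody is ever displaced.

Fix an agent $i$ and the lists of the others. Let $O_k$ be the set of objects that, in the run without $i$, receive no proposal with a score above $s(i,k)$. Then $O_1\supseteq O_2\supseteq\cdots$. Her rejected proposals affect nobody, so $J_i$ is the first $k$ such that her $k$th entry lies in $O_k$. Exchanging entries $k$ and $k+1$ maps the lists with $J_i=k+1$ one-to-one into the lists with $J_i=k$. Hence $p_i$ is nonincreasing. By Lemma~\ref{lem:sorting}, the expected average true rank in a neutral equilibrium equals $\E D_0$, which is at most $H_n$ by \eqref{eq:coupon}.

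For the lower bound, put $u_0=\lceil(\ln n)^3\rceil$ and $k=\lceil n/\ln n\rceil$. In a stage $u\ge u_0$, each proposal goes to a free object with probability at least $u_0/n$, and in that case the proposer never proposes again. The event $F$ in \eqref{eq:lower} therefore has probability at most $n(1-u_0/n)^k\le ne^{-(\ln n)^2}$. It follows that
\[
\E D_0\ge(1-k/n)\bigl(H_n-H_{u_0}-o(1)\bigr)=(1-o(1))\ln n.\qedhere
\]
\end{proof}

\end{document}
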